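# Ray-Gated Bandits: Extrapolation without Overlap and the Minimax Value of Historical Data under Hidden Pre-Execution Gates

Claude

*Autonomous unpublished manuscript*

## Abstract

Many bandit systems only propose an action, which a gate then corrects using private information. Miroshnichenko (2026) argued that a projection gate speeds up learning and makes old logs reusable whatever policy produced them. We determine how far this is true for proposals in $\mathbb R^d$ and Lipschitz rewards. We study **ray gates**, a class containing clipping, convex projection in a private quadratic norm, and shrinkage towards a default. The gate is hidden, changes every round, and may be arbitrarily confounded with the reward.

Suppose the feasible sets have zero volume, as under an equality constraint. We prove four results.

1. A log can identify the value of a policy with which it has no overlap.
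2. The gate removes exactly one dimension. Minimax regret falls from $T^{(d+1)/(d+2)}$ to $T^{d/(d+1)}$, even for adversarial gates.
3. With $n$ logged rounds from the best non-adaptive policy, the minimax regret is, up to logarithms,
$$T\cdot\min\big\{T^{-1/(d+1)},\ (nT)^{-1/(2d+2)},\ n^{-1/(d+2)}\big\}.$$
For $n\le T^{(d+2)/d}$, a log in which no proposal was ever accepted attains this rate.
4. The gain disappears for merely idempotent gates, and for two projections in series.

We also give matching bounds for feasible sets of positive volume. The mechanism is a Steiner formula: along each line of correction, the unknown Jacobian of the gate is a polynomial.

## 1. Introduction

### 1.1 A pattern shared by safety filters

An algorithm proposes a vector of doses, and a physician moves it to the nearest combination that suits the patient. A controller proposes a dispatch, and a filter projects it onto the current balance constraints. The learner sees its proposal $a$, the executed action $e$ and the reward. It sees neither the feasible set nor the information that determined it.

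These corrections share a property. If $a$ is corrected to $e$, then so is every point of the ray from $e$ through $a$. Each override therefore reports the outcome of a one-parameter family of proposals.

### 1.2 The gap in existing theory

This side information is biased. The chance that the observed ray passes near a given proposal depends on whether the rays are parallel, as at a face, or fan out, as at a vertex. One observation does not show which case holds, and the reward may depend on it. So the importance weight of a side observation cannot be computed.

The available guarantee ignores $e$ and treats the system as a $d$-dimensional Lipschitz bandit. Its regret is $\tilde O(T^{(d+1)/(d+2)})$ (Kleinberg et al., 2008; Krishnamurthy et al., 2020). To our knowledge, no better exponent was known for hidden projection gates.

### 1.3 Contributions

1. **Gate-Induced Extrapolation** (Theorem 1). One bounded, signed weight is unbiased for all ray gates at once, without overlap.
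2. **One-Dimension Reduction** (Theorem 2). An explicit contextual algorithm saves a dimension against arbitrary sequences of gates.
3. **The Warm-Start Law** (Theorem 3). This is the main result. It gives the minimax regret for every log size and horizon.
4. **Sharpness** (Theorem 4). Only one dimension is saved even when the feasible sets are segments, and the saving can vanish without the ray property.

### 1.4 Relationship to the GDCB paper

The questions come from the Gated Decoupled Compositional Bandits (GDCB) framework of Miroshnichenko (2026). We use none of its theorems.

Its Gate-Induced Equivalence theorem states that a stationary idempotent gate gives all policies the same law of executed actions. This is false as stated. Under projection onto a segment, proposals beyond opposite ends are executed at opposite endpoints. The proof there assumes that the two policies give equal mass to every fibre of the gate.

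| Claim or open problem in GDCB | Answer for ray gates with zero-volume feasible sets |
|---|---|
| The logging policy is irrelevant | True in rate for surrounding logs when $n\le T^{(d+2)/d}$ |
| Logged rounds replace live rounds one for one | False: in the intermediate regime, $n$ logged and $T$ live rounds act as $\sqrt{nT}$ live rounds |
| Non-stationary gates | The saved dimension survives arbitrary drift |
| Multi-gate composition | The saving can vanish if the intermediate action is not recorded |

## 2. Related Work

### 2.1 Noncompliance and side observations

Della Penna et al. (2016), Kallus (2018) and Della Penna (2026) study finitely many recommendations that may be overridden. Our objective is their intent-to-treat, or recommendation, value. The mediator-feedback bounds of Eldowa et al. (2024) require the law of the executed action under each proposal. Without such knowledge, side information need not improve worst-case regret (Cohen et al., 2016; Liu et al., 2024).

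### 2.2 Off-policy evaluation and warm-up

Without overlap, Khan et al. (2023) obtain partial identification from smoothness, and Mou et al. (2023) use a kernel model of the reward. Saito and Joachims (2022) reweight an intermediate variable, assuming that it carries the whole effect of the proposal on the reward. Confounding breaks that conditional independence. Theorem 1 assumes nothing about the reward beyond boundedness. Warm-start bounds for directly executed actions appear in Cheung and Lyu (2024) and Chandak et al. (2026).

### 2.3 Safe RL with action projection

Markgraf et al. (2026) call the merging of proposals by a projection *action aliasing*, and analyse its effect on policy gradients. Fujita and Maeda (2018) reduce variance by integrating over the fibres of a known clipping map.

### 2.4 Sources of the techniques

Maps with the ray property are known as *sunny retractions* (Reich, 1973). Local Steiner formulas for nearest-point maps are classical (Federer, 1959; Hug et al., 2004). They have been fitted to data for geometric inference (Chazal et al., 2010; Berrendero et al., 2014).

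Our algorithm combines the exponential weights and bias terms of Auer et al. (2002), the smoothing of Krishnamurthy et al. (2020), and, on each ray, a least-squares estimator like that of Dani et al. (2007). The randomised selection in Lemma A.4 is inspired by private set cover (Gupta et al., 2010). The construction for Theorem 4 is a form of filtered back-projection from tomography.

## 3. The Ray-Gate Framework

### 3.1 Notation

Fix $d\ge2$ and $L\ge2$. Let $B$ be the closed unit ball of $\mathbb R^d$, let $D=2B$, and let $B(z,h)$ be the ball with centre $z$ and radius $h$. Let $\mathcal P$ be the space of univariate polynomials of degree less than $d$. Constants $c,C>0$ depend only on $d$, $L$ and the constants in Assumption 3.

**Definition (Ray gate).** A ray gate is an $L$-Lipschitz map $g:\mathbb R^d\to B$ such that
$$g\big(g(a)+\lambda(a-g(a))\big)=g(a)\qquad\text{for all }a\in\mathbb R^d,\ \lambda\ge0. \tag{1}$$

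The case $\lambda=0$ is idempotence. The **feasible set** is $F_g=\{a:g(a)=a\}$. Put $\tau(a)=|a-g(a)|$. For $a\notin F_g$, the **ray of $a$** is the pair $(e,\nu)=(g(a),(a-g(a))/\tau(a))$.

### 3.2 The protocol

In round $s$:

1. Nature selects a hidden gate $g_s$ and a hidden mean reward $u_s:F_{g_s}\to[0,1]$.
2. The learner proposes $a_s\in D$.
3. The learner observes $e_s=g_s(a_s)$ and a reward $r_s\in[0,1]$. Given the past, the hidden state and $a_s$, the reward has mean $u_s(e_s)$.

### 3.3 Three core assumptions

**Assumption 1 (Regularity).** Each $g_s$ is a ray gate and each $u_s$ is 1-Lipschitz. Their dependence on each other is unrestricted.

**Assumption 2 (Stationarity).** The hidden states, including the reward laws, are i.i.d. across logged and live rounds.

**Assumption 3 (Surrounding log).** The learner holds $n$ earlier rounds whose proposals were drawn independently from a known density $q_0$ on $D$. We have $q_0\ge c_0>0$ on a shell $\Sigma=\{R_1<|a|<R_2\}$, where $1\le R_1<R_2\le2$.

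A surrounding log is **full** if $q_0\ge c_0$ on all of $D$. It is **exterior** if $q_0=0$ on $B$. An exterior log contains no accepted proposal.

Under Assumption 2, put $V(a)=\mathbb E\,u(g(a))$, which is $L$-Lipschitz. The regret over $T$ live rounds is
$$T\max_D V-\sum_{s=1}^T\mathbb E\,V(a_s).$$
Let $\mathcal R_v(n,T)$ be its minimax value over environments with $\mathbb E\operatorname{vol}(F_g)\le v$, for the given logging policy. The learner knows $d,L,v,n$ and $T$.

## 4. Structural Theorems

### 4.1 Theorem 1 — Gate-Induced Extrapolation

For a bounded density $\varphi$ on $D$, let $m(\varphi)$ be the supremum of its integrals along lines.

**Theorem 1.** Under Assumption 3 there is a weight $w_\varphi(a,e)$, computed from $\varphi$ and $q_0$ alone, that vanishes for $a\notin\Sigma$ and satisfies $|w_\varphi|\le Cm(\varphi)$. For every ray gate $g$ and every bounded Borel function $u$,
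$$\int q_0(a)\,w_\varphi(a,g(a))\,u(g(a))\,da=\int_{D\setminus F_g}\varphi(a)\,u(g(a))\,da. \tag{2}$$

*Proof sketch.* Along a ray, $u\circ g$ is constant and the volume element is an unknown member of $\mathcal P$. It therefore suffices to match $d$ moments of $\varphi$ on each ray. See Appendix A.1.

**Implication.** When $v=0$, the average of $r\,w_\varphi(a,e)$ over the log is unbiased for $\int\varphi V$. Its error is $O(m(\varphi)/\sqrt n)$, even if $\varphi$ and $q_0$ have disjoint supports. For any $v$, taking $u\equiv1$ recovers the acceptance rate of $\varphi$ from a log in which nothing was accepted.

### 4.2 Theorem 2 — One-Dimension Reduction

Here the learner sees a context $x_s$ before proposing. It competes with a finite class $\Pi$ of maps from contexts to $D$, with $|\Pi|\ge2$. In GDCB these maps are the compositions $x\mapsto\Phi(a^{\rm nom},\delta_\theta(x))$ of a nominal arm with a scaler.

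**Theorem 2.** Fix any sequence $(x_s,g_s,u_s)_{s\le T}$ satisfying Assumption 1 and $\frac1T\sum_s\operatorname{vol}(F_{g_s})\le v$. With no log, Algorithm 1 can be tuned so that
$$\max_{\pi\in\Pi}\mathbb E\sum_{s=1}^T\big[u_s(g_s(\pi(x_s)))-r_s\big]\le C\sqrt{\log 3T}\,\Big(T^{\frac d{d+1}}(\log|\Pi|)^{\frac1{d+1}}+T^{\frac{d+1}{d+2}}(v\log|\Pi|)^{\frac1{d+2}}\Big).$$

We state the algorithm in the generality needed for Theorem 3. Fix a bandwidth $h\in(0,1]$ and put
$$I_0=(0,h],\qquad I_j=(2^{j-1}h,\,2^jh]\quad(1\le j\le j_*),$$
where $j_*$ is least with $2^{j_*}h\ge3$. Given Borel sets of rays $E_0,\dots,E_{j_*}$, call $a$ **retained** if $a\in F_g$, or if for some $j$ we have $\tau(a)\in I_j$ and the ray of $a$ lies in $E_j$. Other proposals are **deferred**. The learner can tell which case holds from $(a,e)$. Let $\kappa=2(2+L)^d$.

> **Algorithm 1 (Exponential weights along rays).**
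> The inputs are $h$, a rate $\eta>0$, the sets $E_j$ and offsets $o_1,\dots,o_K\in[0,1]$. In each round, expert $i$ supplies the uniform density $\varphi_i$ on a ball of radius $h$ in $D$. Start with $p$ uniform on $[K]$.
>
> 1. Propose $a\sim q=\sum_ip_i\varphi_i$ and observe $(e,r)$.
> 2. If $a$ is deferred, set $\hat\ell_i=0$.
> 3. If $a$ is retained and $\tau(a)\le h$, set $\hat\ell_i=(1-r)\varphi_i(a)/q(a)$.
> 4. Otherwise $\tau(a)\in I=I_j$ with $j\ge1$. View $q$ and $\varphi_i$ as functions of $t$ along $e+t\nu$. Let $W_i\in\mathcal P$ solve
> $$\textstyle\int_IqW_iP\,dt=\int_I\varphi_iP\,dt\quad\text{for all }P\in\mathcal P.$$
> Put $Q=\int_Iq$, $\Gamma_i=\int_IqW_i^2$ and $b_i=\kappa\eta\Gamma_i/Q$. Set
> $$\hat\ell_i=(1-r)\big(\max\{W_i(\tau(a)),-1/\eta\}-b_i\big)\,\mathbf 1\{\eta b_i\le1\}.$$
> 5. Update $p_i\propto p_i\exp(-\eta(\hat\ell_i+o_i))$.

*Proof sketch.* Retain everything and take zero offsets. The polynomial $W_i$ is the projection of the importance weight $\varphi_i/q$ onto $\mathcal P$. It stays unbiased because the unknown Jacobian lies in $\mathcal P$. Projection replaces the roughly $1/h$ experts along a ray by $d$ degrees of freedom per interval $I_j$. The term $b_i$ compensates for truncating negative weights. See Appendix A.2.

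### 4.3 Theorem 3 — The Warm-Start Law

Put $\Lambda=\log(3+n+T)$. Write $X\approx Y$ for $cY/\Lambda\le X\le C\Lambda^2Y$. With negative powers of $0$ read as $\infty$, define
$$\varepsilon_k=\min\big\{T^{-\frac1{d+1}},\ (nT)^{-\frac1{2d+2}},\ n^{-\frac1{d+k}}\big\}.$$

**Theorem 3.** Under Assumptions 1–3, for all $n\ge0$ and $T\ge1$:

**(a)** For a full log, $\mathcal R_0(n,T)\approx T\varepsilon_2$. The lower bound holds for every log whose proposals are chosen before any outcome is seen.

**(b)** For an exterior log, $\mathcal R_0(n,T)\approx T\varepsilon_d$. The upper bound holds for every surrounding log.

**(c)** For an exterior log, $n\le T^d$ and $0\le v\le\operatorname{vol}B$,
$$\mathcal R_v(n,T)\approx T\varepsilon_d+v^{\frac1{d+2}}T^{\frac{d+1}{d+2}}.$$

*Proof sketch.* Extrapolation is noisy where many logged rays converge. A randomised sieve finds about $M$ small balls such that, after the rays meeting them are removed, each ball is met with probability at most $1/M$. The remaining rays are handled by the log, with error about $h^{1-d}/\sqrt{Mn}$. The removed rays are learned live, at average cost about $\sqrt{M/T}$. Setting both equal to $h$ gives $h=(nT)^{-1/(2d+2)}$.

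For the lower bound, an uninformative gate sends all proposals into a small patch and masks the rewards of a second gate there. See Appendices A.3 and A.4.

**Corollary (Equivalence of logging policies).** Let $v=0$ and $n\le T^{(d+2)/d}$. Every surrounding log gives
$$\mathcal R_0(n,T)\approx T\,\big(T(n+T)\big)^{-\frac1{2d+2}},$$
and no non-adaptive log improves on this by more than logarithmic factors.

Indeed, in this range the third term is redundant in both $\varepsilon_2$ and $\varepsilon_d$.

**Implication for cold starts.** Ignore logarithms and let $v=0$. Average regret $\epsilon$ needs $N_0=\epsilon^{-(d+1)}$ live rounds without a log. A log of size $n\ge N_0$ lowers this to $N_0^2/n$. Live exploration becomes unnecessary only at $n=\epsilon^{-(d+2)}$ for a full log, or $n=\epsilon^{-2d}$ for an exterior one.

### 4.4 Theorem 4 — Sharpness

**Theorem 4.** Consider stationary environments with 1-Lipschitz rewards and no log. All segments below lie in $B$.

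**(a)** If each gate is the Euclidean projection onto a hidden segment, the minimax regret is still at least $cT^{d/(d+1)}$.

**(b)** The minimax regret is at least $cT^{(d+1)/(d+2)}$ in each of these settings:

- (i) the gates of (a), with only the reward observed;
- (ii) two Euclidean projections onto segments in series, with only the final action and the reward observed;
- (iii) 10-Lipschitz idempotent gates onto one fixed, known segment, with the executed action observed.

**(c)** If the segment in (a) is disclosed after each round, regret $\tilde O(T^{2/3})$ is attainable for every $d$.

*Proof sketch.* Averaging oscillating ridge functions over the direction of the segment produces a $d$-dimensional bump in $V$. An observation detects the bump only if its line of correction passes close to it. See Appendix A.5.

## 5. Instantiations

**Proposition 5.** The following maps satisfy (1). Here $F\subseteq B$ is compact and convex.

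| Gate | Typical use | Lipschitz constant |
|---|---|---|
| Nearest point of $F$ in the norm $\sqrt{x^\top Hx}$, $H\succ0$ | Quadratic-programming filter with private weights | $\sqrt{\operatorname{cond}H}$ |
| Coordinatewise clipping to a box in $B$ | Dose limits, rate caps | $1$ |
| Shrinking towards $a_0$ until $F$ is reached, where $B(a_0,\rho)\subseteq F$ | Safe default | $1+2/\rho$ |
| A constant map | Operator substitutes her own action | $0$ |

*Proof.* The nearest point $e\in F$ is characterised by $(a-e)^\top H(y-e)\le0$ for all $y\in F$. This condition survives scaling of $a-e$, and the map is non-expansive in the $H$-norm. Rows two and four are special cases.

In row three, $g(a)=a_0+(a-a_0)/\max\{1,\gamma(a-a_0)\}$, where the gauge $\gamma$ of $F-a_0$ is $1/\rho$-Lipschitz. Homogeneity of $\gamma$ gives (1), and differentiation gives the constant. ∎

The set, norm and type of gate may all change from round to round. Any affine equality constraint, such as a private budget or a power balance, gives $v=0$.

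## 6. Open Problems and Future Work

**Euclidean gates.** The lower bounds in Theorem 3(a,b) use projections in private norms. For $n\gg T$, we do not know whether a known Euclidean norm changes the intermediate regime.

**Noisy records.** Our estimators need the executed action exactly. The effect of rounding it is open.

## 7. Limitations

- The constants grow at least exponentially with $d$, and the algorithms enumerate their experts.
- The full saving in Theorem 2 requires $v\lesssim T^{-1/(d+1)}$. By Theorem 3(c), this cannot be avoided.
- The log must be randomised, with known proposal density. Nothing about the law of the gate is needed.
- Gates on discrete action sets, and discontinuous vetoes, are outside the model.

## 8. Discussion

The proposal should be logged along with the executed action, since their difference gives the ray. In a chain of gates, the output of the first gate should be logged too. If that gate is a ray gate, later Lipschitz gates can be absorbed into $u$.

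A gate also makes adaptivity more valuable. When $v=0$, a uniformly chosen proposal from $n$ adaptive rounds has expected error $\tilde O(n^{-1/(d+1)})$. By Theorem 3(a) with $T=1$, no non-adaptive log of that size beats $n^{-1/(d+2)}$, up to logarithms.

## 9. Conclusion

A hidden ray gate with zero-volume feasible sets allows unbiased evaluation without overlap and saves exactly one dimension of exploration. Over a polynomial range of log sizes, all surrounding logging policies are equally valuable, and logged and live rounds combine through their geometric mean.

## Appendix A. Formal Proofs

### A.1 Proof of Theorem 1 (Gate-Induced Extrapolation)

**Lemma A.1 (Steiner formula for ray gates).** Let $g$ be a ray gate and $\Omega=\{1\le\tau<2\}$. Write $(e_\omega,\nu_\omega)$ for the ray of $\omega\in\Omega$. There is a measurable family $J_\omega\in\mathcal P$, defined for almost every $\omega$ and positive on $(0,\infty)$, such that
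$$\int_{\mathbb R^d\setminus F_g}H(a)\,da=\int_\Omega\int_0^\infty H(e_\omega+t\nu_\omega)\,J_\omega(t)\,dt\,d\omega \tag{3}$$
for every nonnegative or integrable Borel function $H$. Moreover,
$$J_\omega(\lambda t)\le\kappa J_\omega(t)\quad(\tfrac12\le\lambda\le2,\ t>0),\qquad \int_\Omega J_\omega(t)\,d\omega\le C\quad(0<t\le6). \tag{4}$$

*Proof.* **Step 1: Dilation along rays.** For $\lambda>0$ put $\Psi_\lambda(a)=g(a)+\lambda(a-g(a))$. By (1), this map preserves rays, multiplies $\tau$ by $\lambda$, and satisfies $\Psi_\lambda\circ\Psi_\mu=\Psi_{\lambda\mu}$. Its Lipschitz constant is at most $\lambda+|1-\lambda|L$. Hence it is a bi-Lipschitz bijection of $\mathbb R^d$.

**Step 2: The Jacobian.** By Rademacher's theorem, $g$ is differentiable at almost every $\omega\in\Omega$. At such a point,
$$P_\omega(\lambda)=\det D\Psi_\lambda(\omega)=\det\big(\lambda I+(1-\lambda)Dg(\omega)\big)$$
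is a polynomial of degree at most $d$. It has no positive root, since $\Psi_\lambda$ is bi-Lipschitz, and $P_\omega(1)=1$. Also $P_\omega(0)=0$, because $Dg(\omega)\nu_\omega=0$. Thus
$$J_\omega(t)=\frac{P_\omega(t/\tau(\omega))}{t\log2}$$
lies in $\mathcal P$ and is positive for $t>0$.

**Step 3: Change of variables.** Every $a\notin F_g$ satisfies $\int_0^\infty\mathbf 1\{a\in\Psi_\lambda(\Omega)\}\,d\lambda/\lambda=\log2$. Therefore
$$\int_{\mathbb R^d\setminus F_g}H=\frac1{\log2}\int_0^\infty\int_\Omega H(\Psi_\lambda(\omega))P_\omega(\lambda)\,d\omega\,\frac{d\lambda}\lambda .$$
Substituting $t=\lambda\tau(\omega)$ gives (3).

**Step 4: The bounds.** For $\lambda\in[\frac12,2]$, the group law gives $|D\Psi_{\lambda\mu}(\omega)y|\le(2+L)|D\Psi_\mu(\omega)y|$ for all $y$. Hence $P_\omega(\lambda\mu)\le(2+L)^dP_\omega(\mu)$, which gives the first bound in (4).

The set $\Omega$ and the coefficients of $J_\omega$ are bounded. So $A=\int_\Omega J_\omega\,d\omega$ lies in $\mathcal P$ and is nonnegative for $t>0$. By (3), $\int_0^1A=\operatorname{vol}\{0<\tau\le1\}\le\operatorname{vol}D$. Equivalence of norms on $\mathcal P$ gives the second bound. ∎

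**Proof of Theorem 1.** Fix a ray $(e,\nu)$ with $e\in B$. The set $I^\Sigma=\{t>0:e+t\nu\in\Sigma\}$ is an interval in $(0,3]$ of length at least $R_2-R_1$. Its orthonormal Legendre polynomials $P_1,\dots,P_d$ are therefore bounded by $C$ on $[0,3]$.

Let $\psi(t)$ be any function, jointly Borel in $(e,\nu,t)$, with $0\le\psi(t)\le\varphi(e+t\nu)$ for $t>0$. It vanishes for $t>3$. Put
$$G_\psi=\sum_{l=1}^dP_l\int_0^3\psi P_l,\qquad w_\psi(a,e)=\frac{\mathbf 1_\Sigma(a)\,G_\psi(|a-e|)}{q_0(a)},$$
where $G_\psi$ is formed on the ray from $e$ through $a$. Then $|w_\psi|\le Cm(\varphi)$, and $\int_{I^\Sigma}G_\psi P=\int_0^3\psi P$ for all $P\in\mathcal P$.

The shell $\Sigma$ is disjoint from $F_g$. Applying (3), and taking $P=J_\omega$, gives
$$\int q_0(a)\,w_\psi(a,g(a))\,u(g(a))\,da=\int_\Omega u(e_\omega)\int_0^3\psi(t)J_\omega(t)\,dt\,d\omega. \tag{5}$$
For $\psi(t)=\varphi(e+t\nu)$, a second use of (3) turns this into (2). ∎

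### A.2 Proof of Theorem 2 (One-Dimension Reduction)

For one round with hidden state $(g,u)$, define
$$\ell_i=\int_{\rm retained}\varphi_i\,(1-u\circ g),\qquad N=h^{-d}\int_{\rm retained}\min\{1,h/\tau\},$$
where the minimum equals 1 on $F_g$.

**Lemma A.2.** We have $\eta\hat\ell_i\ge-2$. Conditionally on the past and on $(g,u)$,
$$\mathbb E\hat\ell_i\le\ell_i,\qquad\sum_ip_i(\ell_i-\mathbb E\hat\ell_i)\le C\eta N,\qquad\sum_ip_i\,\mathbb E\hat\ell_i^2\le CN .$$

*Proof.* The first claim follows from the definition of $\hat\ell_i$.

**Step 1: Small corrections.** Let $G$ be the retained part of $\{\tau\le h\}$. On $G$ the estimator is ordinary importance weighting and is unbiased. Its weighted second moment is at most $\int_G\sum_ip_i\varphi_i^2/q\le Ch^{-d}\operatorname{vol}G$.

**Step 2: One piece of one ray.** Decompose the rest by (3). Fix $j\ge1$ and a ray in $E_j$. Write $I=I_j$, $J=J_\omega$ and $J^+=\sup_IJ$. By (4), $J\ge J^+/\kappa$ on $I$.

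If $Q=0$, every $\varphi_i$ vanishes almost everywhere on $I$, and the piece contributes nothing. Otherwise $\mathcal P$ has an orthonormal basis $P_1,\dots,P_d$ in $L^2(I,q\,dt)$, and $W_i$ is well defined. Let $m=\max_im(\varphi_i)\le Ch^{1-d}$. By Cauchy–Schwarz,
$$\sum_ip_i\Gamma_i=\sum_{i,l}p_i\Big(\int_I\varphi_iP_l\Big)^2\le m\sum_l\int_IqP_l^2=dm. \tag{6}$$

Up to the common factor $1-u(e)\in[0,1]$, the piece contributes $Y_i$ to $\ell_i$ and $X_i$ to $\mathbb E\hat\ell_i$, where
$$Y_i=\int_I\varphi_iJ=\int_IqW_iJ,\qquad X_i=\mathbf 1\{\eta b_i\le1\}\int_IqJ\,\big(\max\{W_i,-1/\eta\}-b_i\big).$$

**Step 3: Experts with $\eta b_i\le1$.** Here
$$X_i-Y_i=\int_IqJ\,(-W_i-1/\eta)_+-b_i\int_IqJ .$$
Since $(-W_i-1/\eta)_+\le\eta W_i^2$, the first term lies in $[0,\eta\Gamma_iJ^+]$. The subtracted term lies in $[\eta\Gamma_iJ^+,\kappa\eta\Gamma_iJ^+]$. Hence $0\le Y_i-X_i\le\kappa\eta\Gamma_iJ^+$.

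The contribution to the second moment is at most $J^+(2\Gamma_i+2b_i^2Q)\le2(1+\kappa)\Gamma_iJ^+$.

**Step 4: Experts with $\eta b_i>1$.** Here $X_i=0\le Y_i$. By Markov's inequality and (6), these experts have total weight at most $\kappa\eta^2dm/Q$. Therefore
$$\sum_{i:\eta b_i>1}p_iY_i\le J^+\min\{Q,\ \kappa\eta^2dm^2/Q\}\le\sqrt{\kappa d}\;\eta mJ^+ .$$

**Step 5: Summation.** By (6), the piece contributes at most $C\eta mJ^+$ to the weighted bias and $CmJ^+$ to the weighted second moment. By (4), $mJ^+\le Ch^{-d}\int_I(h/t)J\,dt$. Integrate over rays, sum over $j$ and add Step 1. ∎

**Lemma A.3.** Let $\ell_s$ and $N_s$ be the quantities above in round $s$. Suppose $\bar N\ge1+\frac1T\sum_s\mathbb EN_s$, and take $\eta=\sqrt{\log K/(T\bar N)}$. Then for every $i$,
$$\sum_{s=1}^T\mathbb E\big[\langle p_s,\ell_s+o\rangle-(\ell_{s,i}+o_i)\big]\le C\sqrt{T\bar N\log K}.$$

*Proof.* Put $y_s=\hat\ell_s+o$. For $x\ge-2$ we have $\exp(-x)\le1-x+2x^2$. Telescoping the logarithm of the total weight gives
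$$\sum_s\big(\langle p_s,y_s\rangle-y_{s,i}\big)\le\frac{\log K}\eta+2\eta\sum_{s,l}p_{s,l}\,y_{s,l}^2 .$$
Take expectations, use $y_{s,l}^2\le2\hat\ell_{s,l}^2+2$, and apply Lemma A.2. ∎

**Proof of Theorem 2.** Let each $E_j$ contain all rays, and set $o=0$. By (3) and (4),
$$N\le h^{-d}\operatorname{vol}F_g+Ch^{1-d}\log(3/h). \tag{7}$$
Give expert $\pi$ the ball centred at $(1-h/2)\pi(x_s)$. This ball lies in $D$, and all its points are within $2h$ of $\pi(x_s)$. By Lemma A.3, the regret is at most
$$2LhT+C\sqrt{T\big(vh^{-d}+h^{1-d}\log(3/h)\big)\log|\Pi|}.$$
Choose $h=\max\{(\log|\Pi|/T)^{1/(d+1)},(v\log|\Pi|/T)^{1/(d+2)}\}$. If this exceeds 1, the trivial bound $T$ suffices. ∎

### A.3 Proof of Theorem 3 (The Warm-Start Law): upper bounds

**Lemma A.4 (Sieve).** Let $X$ be a random subset of $[K]$ with unknown law. Let $K\ge2$, $M\ge1$ and $0<\delta\le\frac12$, and put $M'=CM\log^2(KM/\delta)$. A randomised procedure using at most $M'$ independent copies of $X$ returns a set $S$ with $\mathbb E|S|\le M'$ such that, with probability at least $1-\delta$,
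$$\alpha_i(S):=\mathbb P(i\in X,\ X\cap S=\emptyset\mid S)\le1/M\quad\text{for all }i .$$

*Proof.* **Step 1: One pass.** Put $f(x)=\min\{1,\exp(x/8)/K\}$ and $n_1=\lceil64M\log K\rceil$. A pass starts from a set $S$ and $n_1$ fresh copies. Call a copy *open* while it is disjoint from the current set. For $l=1,\dots,K$ in turn, let $x$ be the number of open copies containing $l$, and add $l$ if $U_l\le f(x)$. The $U_l$ are independent and uniform on $[0,1]$.

An addition with $x\ge1$ closes a copy. The expected number of additions with $x=0$ is at most one. So a pass adds at most $n_1+1$ indices in expectation. Since $f(x)=1$ for $x\ge8\log K$, each index ends in at most $8\log K$ open copies.

**Step 2: Adding one copy.** Let $S'$ be the output. Let $S^+$ be the output when an extra copy $X$ is included and the same $U_l$ are used. By exchangeability of the copies,
$$\mathbb P(i\in X,\ X\cap S^+=\emptyset\mid S)\le\frac{8\log K}{n_1+1}\le\frac1{8M}.$$

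Now condition on all copies, and suppose $i\in X$ and $X\cap S=\emptyset$. The two passes agree until the larger one first adds some $l\in X$. Indeed, at indices outside $X$ their counts agree, and at indices in $X$ the smaller pass has a count lower by one.

Given that this first addition occurs at $l$, and given $U_1,\dots,U_{l-1}$, the variable $U_l$ is uniform on $[0,f(x)]$, where $x$ is the count in the larger pass. The smaller pass then also adds $l$ with probability $f(x-1)/f(x)\ge7/8$. So the event that $X$ meets $S^+$ but misses $S'$ has conditional probability at most $1/8$. Hence
$$\mathbb E[\alpha_i(S')\mid S]\le\frac1{8M}+\frac{\alpha_i(S)}8 .$$

**Step 3: Iteration.** The quantity $\alpha_i$ never increases. By Step 2, each pass divides the expectation of $\alpha_i\mathbf 1\{\alpha_i>1/M\}$ by at least four. Run $\lceil\log_4(KM/\delta)\rceil$ passes from $S=\emptyset$. Markov's inequality and a union bound finish the proof. ∎

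For a bandwidth $h\le1$, choose $2\le K\le(C/h)^d$ points $z_i\in(2-h)B$ such that every point of $D$ is within $2h$ of one of them. Let $\varphi_i$ be uniform on $B(z_i,h)$. Then
$$\max_i\int\varphi_iV\ge\max_DV-3Lh .$$
Put $\delta=1/(n+T)$. For every bandwidth used below, $\log(K/\delta)$ and $j_*+1$ are at most $C\Lambda$. If a prescribed bandwidth exceeds 1, the claimed bound is trivial.

**Step 1: The log alone ($n\ge1$).** With a full log, $r\varphi_i(a)/q_0(a)$ is unbiased for $\int\varphi_iV$. Its size and second moment are at most $Ch^{-d}$. Take $h=n^{-1/(d+2)}$. By Bernstein's inequality, all $K$ averages are accurate to $C\Lambda h$ with probability at least $1-\delta$. Always proposing from the empirically best $\varphi_i$ gives regret at most $C\Lambda Tn^{-1/(d+2)}$.

With a surrounding log and $v=0$, use $rw_{\varphi_i}(a,e)$ instead. It is unbiased by Theorem 1 and bounded by $Ch^{1-d}$. Hoeffding's inequality with $h=n^{-1/(2d)}$ gives regret at most $C\Lambda Tn^{-1/(2d)}$.

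**Step 2: Live rounds alone.** Apply Lemma A.3 and (7) to the $\varphi_i$, with $h=\max\{T^{-1/(d+1)},(v/T)^{1/(d+2)}\}$. The regret is at most $C\Lambda hT$.

**Step 3: Splitting the rays when $T<n\le T^d$.** Put
$$\epsilon=(nT)^{-1/(2d+2)},\qquad M=T\epsilon^2,\qquad h=\max\{\epsilon,(v/T)^{1/(d+2)}\}.$$
Then $1\le M\le n^{1-1/(d+1)}$. For a ray $(e,\nu)$, define
$$X_j=\{i: e+t\nu\in B(z_i,h)\text{ for some }t\in I_j\}.$$
Each logged round gives an observable copy of $X_j$, taken to be empty if the proposal was accepted.

For each $j$, apply Lemma A.4 to the first half of the log, and call the result $S_j$. This needs $CM\Lambda^2\le n/2$ rounds, which holds once $n$ exceeds a constant. For smaller $n$, the horizon is bounded and there is nothing to prove. Let $E_j$ be the set of rays with $X_j\cap S_j\ne\emptyset$.

**Step 4: The deferred part.** Put
$$\psi_i(t)=\varphi_i(e+t\nu)\sum_j\mathbf 1\{t\in I_j,\ (e,\nu)\notin E_j\}.$$
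On the second half of the log, consider $Z_i=(1-r)w_{\psi_i}(a,e)$. Given the sets $S_j$, equations (5) and (3) show that
$$\mathbb EZ_i=\mathbb E\int_{\rm deferred}\varphi_i(1-u\circ g)=1-\int\varphi_iV-\mathbb E\ell_i .$$

We have $|Z_i|\le Ch^{1-d}$. Also $Z_i=0$ unless $i\in X_j$ and $X_j\cap S_j=\emptyset$ for some $j$. If all sieves succeed, this event has probability at most $C\Lambda/M$. Let $o_i$ be the average of $Z_i$, clipped to $[0,1]$. By Bernstein's inequality, outside an event of total probability $C\Lambda\delta$,
$$\max_i|o_i-\mathbb EZ_i|\le C\Lambda h^{1-d}\Big(\frac1{\sqrt{Mn}}+\frac1n\Big)\le C\Lambda\epsilon .$$
The last step uses $M\le n$, $h\ge\epsilon$ and $\sqrt{Mn}=\epsilon^{-d}$.

**Step 5: The retained part.** We claim that for every ray gate,
$$N\le h^{-d}\operatorname{vol}F_g+C\sum_j|S_j|. \tag{8}$$
A retained point with $\tau\in I_0$ lies in $B(z_i,2h)$ for some $i\in S_0$. These points contribute at most $C|S_0|$.

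Let $j\ge1$. If a ray meets $B(z_i,h)$ at a parameter in $I_j$, it stays in $B(z_i,2h)$ on a subinterval of $I_j$ of length at least $h$. By (4),
$$\int_{I_j}\frac ht\,J_\omega\,dt\le h\sup_{I_j}J_\omega\le\kappa\int_{I_j}\mathbf 1\{e_\omega+t\nu_\omega\in B(z_i,2h)\}\,J_\omega\,dt .$$
By (3), the integral of the right side over $\omega$ is at most $Ch^d$. Summing over $i\in S_j$ and over $j$ proves (8).

**Step 6: Combination.** Run Algorithm 1 with these $E_j$ and $o_i$. Apply Lemma A.3 conditionally on the log and the sieves, with $\bar N=1+vh^{-d}+C\sum_j|S_j|$. We have $vh^{-d}\le Th^2$ and $\mathbb E\sum_j|S_j|\le CM\Lambda^3$, so $\mathbb E\bar N\le CTh^2\Lambda^3$. By Jensen's inequality, the regret is at most
$$3LhT+C\Lambda\epsilon T+C\sqrt{T\Lambda\,\mathbb E\bar N}+C\Lambda\delta T\le C\Lambda^2hT .$$

For $n\le T^d$, the quantity $\varepsilon_d$ equals the minimum of its first two terms. Steps 2 and 6 therefore give (c), and attain that minimum for every surrounding log when $v=0$. Step 1 attains the third terms of $\varepsilon_2$ and $\varepsilon_d$, which are the smallest terms when $n>T^d$. This proves all the upper bounds. ∎

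### A.4 Proof of Theorem 3 (The Warm-Start Law): lower bounds

We use a standard testing argument. Fix a learner, a reference environment $0$, and environments indexed by a finite set $Z$. Let $\mathbb P_z$ be the law of the whole history, including the log.

**Lemma A.5.** Suppose that:

- $\max_DV_z\ge\frac12+\Delta$ for all $z$;
- $\sum_z(V_z(a)-\frac12)_+\le C_1\Delta$ for all $a\in D$, and $|Z|\ge8C_1$;
- $|Z|^{-1}\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le\frac18$.

Then the regret is at least $\Delta T/4$ in some environment $z$.

*Proof.* Each proposal lies in at most $2C_1$ of the sets $G_z=\{V_z\ge\frac12+\frac\Delta2\}$. Under $\mathbb P_0$, the expected fraction of live rounds in $G_z$ is therefore at most $\frac14$ on average over $z$. By Pinsker's and Jensen's inequalities, under $\mathbb P_z$ it is at most $\frac12$ on average. Each round outside $G_z$ costs at least $\Delta/2$. ∎

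All rewards below are Bernoulli. Let $\mathrm{kl}_z(a)$ be the divergence between the one-round observations under $0$ and $z$ at proposal $a$. By the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_z)$ is the sum of $\mathbb E_0\,\mathrm{kl}_z(a_s)$ over logged and live rounds. We use
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12)\,\|\,\mathrm{Ber}(\tfrac12+x)\big)\le4x^2\qquad(|x|\le\tfrac14),$$
and write $\beta_z(e)=(h-|e-z|)_+$.

**Step 1: Two gates.** Take $k=2$ for (a) and $k=d$ for (b). Write $a=(x,x',y)\in\mathbb R^{k-1}\times\mathbb R^{d-k}\times\mathbb R$. Put $\gamma=1/(8\sqrt d)$. Fix $\theta=(\theta_x,\theta_y)\in[-\gamma,\gamma]^k$ and $h\le\rho\le\gamma/2$. Let "clip" denote coordinatewise clipping to $[-2\gamma,2\gamma]$. Each round uses one of two gates, with equal probability.

- The **signal gate** draws $\zeta$ uniformly from the unit ball of $\mathbb R^{k-1}$ and executes
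$$\big(\operatorname{clip}(x-(y-\theta_y)\zeta),\ \operatorname{clip}x',\ \theta_y\big).$$
- The **mask gate** draws $\xi$ uniformly from $\theta_x+[-\rho,\rho]^{k-1}$ and executes $(\xi,\operatorname{clip}x',\theta_y)$.

The signal gate is the projection onto $[-2\gamma,2\gamma]^{d-1}\times\{\theta_y\}$ in the norm $(|x-y\zeta|^2+|x'|^2+y^2)^{1/2}$. The mask gate is a Euclidean projection. Both are $\sqrt2$-Lipschitz ray gates whose feasible sets lie in $B$ and have zero volume.

**Step 2: Rewards.** Define the patch
$$P=\big(\theta_x+[-\rho,\rho]^{k-1}\big)\times[-\gamma,\gamma]^{d-k}\times\{\theta_y\}.$$
Let $Z$ be the centres of disjoint open $(d-1)$-dimensional balls of radius $h$ in $P$, with $|Z|\ge c\rho^{k-1}h^{1-d}$.

In environment $z$, the mean reward is $\frac12+\beta_z(e)$ under the signal gate and $\frac12$ under the mask. In environment $0$ it is always $\frac12$. Then $V_z(z)=\frac12+\frac h2$ and $\sum_z(V_z-\frac12)\le\frac h2$.

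**Step 3: Information in one round.** The law of $e$ is the same in all environments. Let $\varpi(e)$ be the posterior probability of the signal gate, given $a$ and $e$. In environment $z$, the conditional mean reward is $\frac12+\varpi(e)\beta_z(e)$.

Put $R=|(x,y)-\theta|$ and suppose $R\ge2\sqrt d\rho$. The signal gate reaches $P$ only if $|x-\theta_x|\le|y-\theta_y|+\sqrt d\rho$, which forces $|y-\theta_y|\ge R/4$. In that case the first block of $e$ has density at most $CR^{1-k}$ on $\theta_x+[-\rho,\rho]^{k-1}$. Under the mask its density there is $(2\rho)^{1-k}$. The other blocks of $e$ agree under the two gates.

Hence, for every $R\ge0$, we have $\varpi\le C(1+R/\rho)^{1-k}$ almost surely on $P$. The bumps are disjoint, so
$$\sum_z\mathrm{kl}_z(a)\le Ch^2(1+R/\rho)^{-2(k-1)}. \tag{9}$$

**Step 4: Information in the log.** For (b), take $\theta=0$. Every logged proposal has $R\ge1$, so (9) is at most $Ch^2\rho^{2(d-1)}$.

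For (a), the average of (9) over $\theta\in[-\gamma,\gamma]^2$ is at most $Ch^2\rho^2\log(1/\rho)$, uniformly in $a$. The law of the logged proposals does not depend on $\theta$. So some $\theta$ achieves this bound on average over the log.

In both cases, bound (9) by $Ch^2$ in live rounds. This gives
$$\frac1{|Z|}\sum_z\mathrm{KL}(\mathbb P_0\|\mathbb P_z)\le Ch^{d+1}\Big(\frac T{\rho^{k-1}}+n\rho^{k-1}\log\frac1\rho\Big). \tag{10}$$

**Step 5: Parameters.** Write $\epsilon=\varepsilon_k$ and choose
$$\rho^{k-1}=(\gamma/2)^{k-1}\max\{\epsilon^{k-1},\,T\epsilon^{d+1}\},\qquad h=c_1\epsilon/\Lambda .$$
Then $\gamma\epsilon/2\le\rho\le\gamma/2$ and $\log(1/\rho)\le C\Lambda$. Moreover,
$$T\epsilon^{d+1}/\rho^{k-1}\le C,\qquad n\epsilon^{d+1}\rho^{k-1}\le\max\{n\epsilon^{d+k},\,nT\epsilon^{2d+2}\}\le1 .$$
For a small constant $c_1$, we have $h\le\rho$ and $|Z|\ge8$, and (10) is at most $\frac18$. Lemma A.5 gives regret at least $cT\varepsilon_k/\Lambda$. This proves (a) and (b).

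**Step 6: The volume term.** For $n\le T^d$ we have $\varepsilon_d\ge T^{-1/2}$. By (b), we may therefore assume $(v/T)^{1/(d+2)}\ge T^{-1/2}$.

Let the gate be Euclidean projection onto the centred ball of volume $v$. Put $h=c_1(v/T)^{1/(d+2)}$, so that
$$vh^{-d}=c_1^{-d-2}Th^2\ge c_1^{-d}.$$
Place $|Z|\ge cvh^{-d}$ disjoint bumps $\beta_z$ inside the ball, and use mean rewards $\frac12+\beta_z$. Exterior proposals are executed on the boundary, where the bumps vanish, so the log is uninformative. The average divergence is at most $CTh^2/|Z|\le Cc_1^{d+2}$. For small $c_1$, Lemma A.5 gives regret at least $hT/4$. This proves (c). ∎

### A.5 Proof of Theorem 4 (Sharpness)

**Step 1: An oscillating profile.** Choose $f\in C_c^\infty(-1,1)$ with
$$f(0)>0,\qquad|f|\le\tfrac14,\qquad|f'|\le\tfrac12,\qquad\int f(t)t^l\,dt=0\quad(0\le l<d).$$
This is possible because evaluation at $0$ is linearly independent of these moments.

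Let $\sigma_H$ be the uniform law on the unit sphere of a nonzero subspace $H\subseteq\mathbb R^d$. We claim that for $y\in H$ and smooth $\psi$,
$$\Big|\int f(\langle w,y\rangle/h)\,\psi(w)\,\sigma_H(dw)\Big|\le C\|\psi\|_{C^d}\,(1+|y|/h)^{-d-1}. \tag{11}$$
For $|y|\le2h$ this is immediate. If $|y|>2h$ and $\dim H=1$, the integral is zero.

Otherwise, the image of $\psi\sigma_H$ under $w\mapsto\langle w,y/|y|\rangle$ has a density $p$ on $[-\frac12,\frac12]$, with $C^d$ norm at most $C\|\psi\|_{C^d}$. The integral equals $(h/|y|)\int f(t)\,p(th/|y|)\,dt$. The Taylor terms of degree less than $d$ vanish, and the remainder gives (11).

**Step 2: The environments.** Draw $b$ from a smooth radial density $\phi$ supported in $B(0,\frac14)$. Independently, draw a unit vector $w$ from a smooth density $\chi$ supported in $\{\frac12\le w_1\le\frac34\}$. The gate projects onto the segment $\{b+\lambda w:|\lambda|\le\frac12\}$.

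Let $h<\frac18$, and let $Z\subset B(0,\frac18)$ be $h$-separated with $|Z|\ge ch^{-d}$. In environment $z$ the mean reward is
$$u_z(e)=\tfrac12+hf(\langle w,e-z\rangle/h).$$
In environment $0$ it is $\frac12$.

For a proposal $a$, put $f_z=f(\langle w,a-z\rangle/h)$. If $|\langle w,a-b\rangle|<\frac12$, then $\langle w,g(a)\rangle=\langle w,a\rangle$. Otherwise both $|\langle w,a-z\rangle|$ and $|\langle w,g(a)-z\rangle|$ are at least $\frac18$. So $u_z(g(a))=\frac12+hf_z$ always, and $f_z=0$ when an endpoint is executed.

Thus $V_z(z)=\frac12+hf(0)$, and (11) gives $\sum_z|V_z-\frac12|\le Ch$. Suppose the learner observes the reward and a variable $O$ whose law does not depend on $z$. Then
$$\mathrm{kl}_z(a)\le4h^2\,\mathbb E\big(\mathbb E[f_z\mid O]\big)^2\le h^2\,\mathbb E\big|\mathbb E[f_z\mid O]\big|. \tag{12}$$
The last expectation is the total variation norm of the signed measure $\mu_z(\cdot)=\mathbb E[f_z\mathbf 1\{O\in\cdot\}]$.

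**Step 3: Part (a).** Here $O=e$. When no endpoint is executed, $a-e=t\nu$ with $\nu\perp w$, and $b=e-\lambda w$ with $|\lambda|<\frac12$. Use polar coordinates in $w^\perp$, and exchange the roles of $w$ and $\nu$ in a uniform orthonormal pair. This shows that $\mu_z$ has Lebesgue density
$$\frac{c_d}{|a-e|}\int f\Big(\frac{\langle w,a-z\rangle}h\Big)\,\chi(w)\int_{-1/2}^{1/2}\phi(e-\lambda w)\,d\lambda\ \sigma_{\nu^\perp}(dw),$$
which vanishes outside $B$.

The projection of $a-z$ onto $\nu^\perp$ has length $\operatorname{dist}(z,\mathcal L)$, where $\mathcal L$ is the line through $a$ and $e$. By (11), the density is bounded in absolute value by
$$C|a-e|^{-1}\big(1+\operatorname{dist}(z,\mathcal L)/h\big)^{-d-1}.$$
For any line, the last factor sums over $Z$ to at most $C/h$. Also $\int_B|a-e|^{-1}de\le C$, since $d\ge2$.

By (12), $\sum_z\mathrm{kl}_z(a)\le Ch$. The average divergence is thus at most $CTh^{d+1}$. Apply Lemma A.5 with $h=cT^{-1/(d+1)}$.

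**Step 4: Parts (b)(i) and (b)(ii).** Follow the gate of Step 2 by projection onto $A=[-1,1]\times\{0\}^{d-1}$. The final action is determined by $\xi=g(a)_1$. In terms of $\xi$, the mean reward is
$$\tfrac12+hf\big([\langle w,b-z\rangle+(\xi-b_1)/w_1]/h\big),$$
which is 1-Lipschitz.

Let $\mathbf i$ be the first coordinate vector. Whenever $f_z\ne0$, the variable $\xi$ equals
$$\xi'=w_1\langle w,a\rangle+\langle b,\mathbf i-w_1w\rangle .$$
On the support of $\chi$ we have $|\mathbf i-w_1w|^2=1-w_1^2\ge\frac7{16}$. So, given $w$, the variable $\xi'$ has a density supported in $[-3,3]$. Its derivatives in $w$ up to order $d$ are bounded uniformly over $a\in D$.

Now (11) with $H=\mathbb R^d$ bounds the norm of $\mu_z$ by $C(1+|a-z|/h)^{-d-1}$. Hence $\sum_z\mathrm{kl}_z(a)\le Ch^2$, and the average divergence is at most $CTh^{d+2}$. Lemma A.5 with $h=cT^{-1/(d+2)}$ proves (ii). Discarding $\xi$ cannot increase the divergence, which proves (i).

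**Step 5: Part (b)(iii).** Let $h\le\frac18$. Take $Z$ to be $2h$-separated in the ball of radius $\frac18$ about $(0,\dots,0,\frac12)$, with $|Z|\ge ch^{-d}$. Put $\lambda(a)=\min\{1,4\operatorname{dist}(a,A)\}$, which equals 1 wherever $\beta_z(a)>0$.

Draw $\xi$ uniformly from $[-1,1]$ and an independent uniform sign $\zeta$. In environment $z$, the gate executes the point of $A$ with first coordinate
$$e_1=(1-\lambda(a))\operatorname{clip}_{[-1,1]}(a_1)+\lambda(a)\big(\xi+\zeta(1-\xi^2)\beta_z(a)\big).$$
The mean reward is $\frac12+\zeta e_1/4$. Environment $0$ omits $\beta_z$. These gates are idempotent and 10-Lipschitz, and $V_z=\frac12+\beta_z/6$.

The observations differ from those of environment $0$ only if $|a-z|<h$. In that case, given $\zeta$, the map $\xi\mapsto e_1$ is a bijection of $[-1,1]$ with derivative in $[1-2h,1+2h]$. The law of the reward given $(\zeta,e_1)$ is unchanged. So $\sum_z\mathrm{kl}_z(a)\le Ch^2$, even if $\zeta$ is revealed. Apply Lemma A.5 with $h=cT^{-1/(d+2)}$.

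**Step 6: Part (c).** Run exponential weights on an $h$-net $\{z_i\}$ of $D$. After each round, cut the disclosed segment into at most $C/h$ cells of length at most $h$. Let $\bar p$ be the total weight of the net points that the gate sends to the executed cell. Give those points the estimated loss $(1-r)/\bar p$, and give all others zero.

These estimates are nonnegative and have bias at most $h$. Their weighted second moment is at most the number of cells. The inequality in the proof of Lemma A.3 then gives regret at most $ChT+C\sqrt{T\log(3/h)/h}$. Take $h=T^{-1/3}$. ∎
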